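\documentclass[leqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The least inside information that removes the cost of model uncertainty}
\author{Claude}
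\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A logarithmic investor who guards against an entropy-penalized error in the drift loses an amount proportional to $\kappa^2$, where $\kappa$ is the Sharpe ratio over the whole horizon. We ask how much Shannon information she needs to reduce this loss to a given normalized level $D$. We work in the model of Yu and Cheng with constant coefficients, in which the insider may be small or large and the adversary shares her filtration. For $\kappa\ge2$ we prove that the infimum over all enlarged filtrations is $\ln(\kappa/m(D))+\frac12\ln(2\pi/e)$ up to an error $O((\ln\kappa+D^2)/\kappa^2)$. Here $m$ is an explicit function with $m(0)=1$ and $m(D)\sim D$ at infinity. In particular, the loss can be removed entirely. Among signals received at time zero, the cheapest one that does so is the terminal noise minus an exponential variable. Disclosure in two steps is strictly cheaper for every $\kappa>0$, but as $\kappa\to\infty$ no filtration saves more than $O(\kappa^{-2}\ln\kappa)$. We also determine, up to $o(1)$, the least information with which the insider matches an uninformed investor who trusts the model.
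\end{abstract}

\section{Introduction}\label{intro}

In the portfolio problem of Merton \cite{Merton}, an investor with logarithmic utility chooses the proportion $\pi$ of her wealth $X^\pi$ held in a stock so as to maximize $\bE[\ln X^\pi_T]$. In a Black--Scholes market her gain over the bond is $\kappa^2/2$, where $\kappa=(\mu_0-r)\sqrt T/\sigma$.

Inside information raises this gain. Following \cite{PK}, it is described by a filtration $\cH$ larger than that of the driving noise $W$. The additional utility $I(\cH)$ is the mutual information between the signal and the noise when a single signal arrives at time zero \cite{AIS}, and it is the Shannon information of the filtration in general \cite{ADI}. See \cite{Aksamit} for recent work on gradual disclosure, and \cite{KS} for large insiders, whose trades affect the mean return.

Model uncertainty lowers the gain. An investor who distrusts the drift, as in \cite{HS,Maenhout}, faces the game
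\begin{equation}\label{game0}
\inf_\theta\sup_\pi\ \bE_{\cQ^\theta}\Big[\ln X^\pi_T+\frac\eta2\int_0^T\theta_t^2\,\dd t\Big],
\end{equation}
where $\cQ^\theta$ adds the drift $\theta$ to the noise. If she is small and uninformed and $\eta=1$, she loses $\kappa^2/4$.

Yu and Cheng \cite{YC} studied (\ref{game0}) with both players adapted to a general $\cH$; see also \cite{YCS}, and \cite{DO} for a game in which the adversary is uninformed. For a small insider who knows $W_{T_0}$, $T_0>T$, they computed the value. They then located numerically the critical time $T_0$ at which the information makes up for the loss. This compares the two effects along one Gaussian family of signals. We ask for the comparison when the information may take any form. How small can $I(\cH)$ be if model uncertainty is to cost at most $D$? Can the cost be zero? As far as we know, these questions have not been considered. The main contributions, all for constant coefficients, are as follows.

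\begin{itemize}
\item For $\kappa\ge2$ and every filtration of finite information, the normalized cost $\Delta(\cH)$ of model uncertainty satisfies
\[
I(\cH)+\ln m(\Delta(\cH))\ \ge\ \ln\kappa+\frac12\ln\frac{2\pi}e-\frac{3\ln\kappa+2}{\kappa^2},
\]
where $m$ is given by (\ref{defm}) and (\ref{formulaA}). No martingale representation property is assumed. Explicit signals attain the bound up to $o(1)$ as $\kappa\to\infty$, at every level of cost that is $o(\kappa)$ (Theorems \ref{lower} and \ref{main}).

\item A cost that grows linearly in $T$ can therefore be removed by $\frac12\ln T+O(1)$ nats, and this amount is necessary. We identify the cheapest signal at time zero that removes it (Theorem \ref{static}).

\item The problem does not reduce to initial enlargements. For every $\kappa>0$, a signal at time zero followed by one bit at time $T/2$ removes the cost with strictly less information than any single signal (Theorem \ref{twostep}).

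\item The critical information, minimized over all filtrations, is $\ln\kappa-\ln\ln\kappa+\frac12\ln(2\pi/e)+o(1)$ as $\kappa\to\infty$. The signal $W_{T_0}$ needs $\frac12\ln\ln\kappa+O(1)$ more (Section \ref{critical}).
\end{itemize}

Several ingredients are known. An entropic penalty acts on a logarithmic investor as additional risk aversion \cite{Maenhout,Skiadas}, and power utility leads to R\'enyi divergences \cite{BLP}. Proposition \ref{saddle} is a version of these facts, and for a small insider its value formula appears in \cite[Section 6]{YC}. Signals under which the optimal wealth is riskless occur in \cite{CCF}, where they give information a price that is independent of preferences. The minimization in Theorem \ref{static} is the analogue for a general reference measure of a characterization of layered entropy \cite[Proposition 2]{Li}, and its value is the channel simulation divergence of \cite{GF} minus the relative entropy. These last results concern a single signal and zero cost. The main new step here is the lower bound for arbitrary filtrations and arbitrary cost. Its proof borrows the use of promised utility as a state variable from contract theory \cite{Sannikov}, and the form of its test function from optimized certainty equivalents \cite{BT}.

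Section \ref{tools} collects two analytic tools, and Section \ref{model} states the problem. Initial signals, general filtrations and two-step disclosure are treated in Sections \ref{signals}, \ref{general} and \ref{two}. Section \ref{critical} concerns the critical information. Section \ref{numerics} gives numerical values and Section \ref{conclusion} concludes. The published results that we use are stated in Appendix \ref{known}.

\section{The Gaussian hazard rate and the function $m$}\label{tools}

Throughout, $\sN$ is a standard normal variable and $\sE$ a standard exponential variable, independent of each other and of the market. We write $h$ for differential entropy. The lemmas of this section are proved in Appendix \ref{proofs}.

\subsection{The Gaussian hazard rate}

Let $\varphi$ be the density of $\sN$, and put
\[
\bar\Phi(z)=\bP(\sN>z),\qquad \Lambda=-\ln\bar\Phi,\qquad \lambda=\Lambda'=\varphi/\bar\Phi .
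\]
Then $\Lambda(\sN)$ has the law of $\sE$. For $x\in\bR$ and $0<s\le1$, define an increasing bijection of $(0,\infty)$ by
\[
H_{x,s}(u)=\Lambda\big(x+s\Lambda^{-1}(u)\big).
\]

\begin{lemma}\label{hazard}
\textnormal{(i)} $0<\lambda'<1$ and $z<\lambda(z)\le1+z^+$.

\textnormal{(ii)} If $x\ge0$, then $H_{x,s}$ is concave.

\textnormal{(iii)} For each $s$ there is $u_0>0$ such that $H_{x,s}$ is strictly convex on $(u_0,\infty)$ for all $x\in[-2,-1]$.
\end{lemma}

Part (ii) will limit the gain from gradual disclosure, and part (iii) will show that there is a gain.

\subsection{The function $m$}

Fix $\gamma\in(0,1)$ and let
\[
\chi(y)=y+\frac{e^{-\gamma y}-1}\gamma\ge0 .
\]
For $\beta>0$ put
\[
c(y)=y+\beta\chi(y),\qquad C(x)=\sup_{y\in\bR}e^y\big(x-c(y)\big),\qquad A(\beta)=\int_\bR e^{-x}C(x)\,\dd x,
\]
and define
\begin{equation}\label{defm}
m(D)=\inf_{\beta>0}A(\beta)e^{\beta D},\qquad D\ge0 .
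\end{equation}
The convex function $c$ is minimal at $y_0=-\gamma^{-1}\ln(1+1/\beta)$. Put $x_0=c(y_0)$. The function $c+c'$ is an increasing bijection from $[y_0,\infty)$ onto $[x_0,\infty)$, and we denote its inverse by $y_\beta$.

\begin{lemma}\label{lemm}
\textnormal{(i)} $C$ is convex, vanishes on $(-\infty,x_0]$, and is $O(e^{x/(1+\beta)})$. Its derivative $C'(x)=e^{y_\beta(x)}1_{\{x>x_0\}}$ is log-concave and unbounded. With $q=\chi+\chi'$,
\begin{equation}\label{formulaA}
A(\beta)=\frac1e\Big(e^{-\beta q(y_0)}+\int_{y_0}^\infty e^{-\beta q(y)}\,\dd y\Big).
\end{equation}

\textnormal{(ii)} The function $e^{-x}C'(x)/A(\beta)$ is a log-concave probability density. Let $\sE_\beta$ have this density. For each $D>0$ there is $\beta>0$ with
\[
\bE\chi\big(y_\beta(\sE_\beta)\big)=D,\qquad h(\sE_\beta)=1+\ln m(D).
\]

\textnormal{(iii)} $m$ is continuous and nondecreasing, $m(0)=1$, and $m(D)/D\to1$ as $D\to\infty$.
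\end{lemma}

\section{Model formulation}\label{model}

Let $(W_t)_{t\ge0}$ be a Brownian motion on a complete probability space $(\Omega,\cF,\bP)$, with augmented filtration $\{\cF_t\}$. Its increments after $T$ supply any independent randomization that we need. The bond earns the rate $r$. The stock has volatility $\sigma>0$ and mean return $\mu_0+\varrho\pi_t$. All coefficients are constant, $\mu_0>r$, and $0\le\varrho<\sigma^2/2$. The insider is small if $\varrho=0$ and large otherwise. Fix a penalty weight $\eta>0$; the explicit results of \cite{YC} have $\eta=1$. Put
\[
\kappa=\frac{(\mu_0-r)\sqrt T}\sigma,\qquad a=1-\frac{2\varrho}{\sigma^2},\qquad \gamma=\frac1{1+a\eta}.
\]
This is the $\gamma$ used in $\chi$ and $m$. It is fixed in all asymptotic statements. Rescaling time does not change $\kappa$, $a$ or $\gamma$, so we take $T=1$.

\begin{definition}
An \emph{information flow} is a filtration $\cH=\{\cH_t\}_{0\le t\le1}$ with $\cH_t\supset\cF_t$, satisfying the usual conditions, such that
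\[
W_t=B_t+\int_0^t\phi_s\,\dd s,\qquad I(\cH):=\frac12\bE\int_0^1\phi_t^2\,\dd t<\infty,
\]
where $B$ is an $\cH$-Brownian motion and $\phi$ is $\cH$-predictable.
\end{definition}

These are the enlargements with finite logarithmic utility, and $I(\cH)$ is their Shannon information \cite{ADI}. Since we minimize information, no other enlargement is relevant.

Put $\xi_t=W_t+\kappa t$ and $b=\kappa+\phi$. Let $\bP^0$ be the measure on $\cF_1$ under which $\xi$ is a Brownian motion, so that $\dd\bP/\dd\bP^0=Z:=\exp(\kappa\xi_1-\kappa^2/2)$. Let $\cA_1$ be the set of $\cH$-predictable $\alpha$ with $\int_0^1\alpha_t^2\dd t<\infty$ a.s., and write
\[
G^\alpha_t=\int_0^t\alpha_s\,\dd\xi_s-\frac12\int_0^t\alpha_s^2\,\dd s,\qquad \ell=G^b .
\]
The wealth equation $\dd X^\pi_t/X^\pi_t=[r+(\mu_0+\varrho\pi_t-r)\pi_t]\dd t+\sigma\pi_t\dd W_t$ gives
\[
\ln X^\pi_1=\ln X_0+r+G^\alpha_1/a,\qquad \alpha=a\sigma\pi .
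\]
Let $\cA_2$ be the set of $\theta\in\cA_1$ such that the stochastic exponential $\varepsilon^\theta=\mathcal E(\int\theta\,\dd B)$ is a martingale and $\cQ^\theta=\varepsilon^\theta_1\bP$ has finite relative entropy
\[
K(\theta)=\bE_{\cQ^\theta}\ln\varepsilon_1^\theta=\frac12\bE_{\cQ^\theta}\int_0^1\theta_t^2\,\dd t .
\]
Subtracting $\ln X_0+r$ and multiplying by $a$ turns (\ref{game0}) into
\[
V(\cH)=\inf_{\theta\in\cA_2}\sup_{\alpha\in\cA_1}J(\alpha,\theta),\qquad
J(\alpha,\theta)=\bE_{\cQ^\theta}G^\alpha_1+\frac{1-\gamma}\gamma K(\theta).
\]
An expectation is $-\infty$ if the negative part is not integrable.

Under $\cQ^\theta$ the process $B^\theta=B-\int\theta\,\dd t$ is a Brownian motion, and
\begin{equation}\label{numeraire}
\exp\big(G^\alpha-G^{b+\theta}\big)=\mathcal E\Big(\int(\alpha-b-\theta)\,\dd B^\theta\Big)
\end{equation}
is a supermartingale. By Jensen's inequality, $b+\theta$ is a best reply to $\theta$, and
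\begin{equation}\label{reply}
\sup_\alpha J(\alpha,\theta)\le\bE_{\cQ^\theta}\int_0^1f_t(\theta_t)\,\dd t,\qquad
f_t(\theta):=\frac{b_t^2}2+b_t\theta+\frac{\theta^2}{2\gamma}\ge0 .
\end{equation}
Since $\bE\int_0^1\phi_t\dd t=0$, the value without model uncertainty is
\begin{equation}\label{neutral}
\sup_\alpha J(\alpha,0)=\bE\ell_1=\frac{\kappa^2}2+I(\cH).
\end{equation}

\begin{definition}
The \emph{cost of model uncertainty} is $\Delta(\cH)=\bE\ell_1-V(\cH)\ge0$. We call $\cH$ \emph{immunizing} if $\Delta(\cH)=0$, that is, if the reference model is itself a worst case.
\end{definition}

In the original units of utility the cost is $\Delta(\cH)/a$.

\begin{problem}
For $D\ge0$, find $\cI_\kappa(D)=\inf\{I(\cH):\ \Delta(\cH)\le D\}$.
\end{problem}

\begin{remark}
The integrals above are It\^o integrals in $\cH$, so we omit the Malliavin differentiability that \cite{YC} imposes on strategies. Every flow constructed below has a saddle point. Since $\sup\inf\le\inf\sup$, our bounds also hold if $V$ is defined with the other order of play. As in \cite{YC}, the adversary changes only the drift of the noise, so $\cQ^\theta=\bP$ on $\cH_0$. The results depend on this convention.
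\end{remark}

\section{The initial signal case: closed form}\label{signals}

A \emph{signal} is a random variable $Y$, with values in a Polish space, whose mutual information with $(W_t)_{t\le1}$ is finite. Let $\cH^Y$ be the usual augmentation of $\cF_t\vee\sigma(Y)$. By Lemma \ref{follmer}, $\cH^Y$ is an information flow, $\bP(\,\cdot\,|Y=y)$ has a density $\rho^y$ with respect to $\bP^0$ on $\cF_1$, and $e^{\ell_1}=\rho^Y$. Consider the R\'enyi divergence of order $1-\gamma$,
\[
v(y)=-\frac1\gamma\ln\bE^0\big[(\rho^y)^{1-\gamma}\big].
\]
Then $e^{-\gamma v(Y)}=\bE[e^{-\gamma\ell_1}|Y]$, and $0\le v(Y)\le\bE[\ell_1|Y]$ by Jensen's inequality.

\begin{proposition}\label{saddle}
For every signal $Y$ the game has a saddle point, and $V(\cH^Y)=\bE v(Y)$. Moreover,
\begin{equation}\label{costsignal}
\Delta(\cH^Y)=\min_n\bE\chi\big(\ell_1-n(Y)\big),
\end{equation}
where the minimum is over real measurable functions $n$.
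\end{proposition}

\begin{proof}
Represent the $\bP^0$-martingale $N^y_t=\bE^0[(\rho^y)^{1-\gamma}|\cF_t]$ as $\dd N^y=\zeta^y\dd\xi$, measurably in $y$. Under $\bP(\,\cdot\,|Y=y)$ we have $N^y_1>0$, and hence $\min_tN^y_t>0$. Thus $\alpha^*=\zeta^Y/N^Y$ belongs to $\cA_1$, and $G_1^{\alpha^*}=(1-\gamma)\ell_1+\gamma v(Y)$. Put $\theta^*=\alpha^*-b$. By (\ref{numeraire}) with $\theta=0$,
\begin{equation}\label{star}
\varepsilon_1^{\theta^*}=e^{G_1^{\alpha^*}-\ell_1}=e^{-\gamma(\ell_1-v(Y))},\qquad
G_1^{\alpha^*}=v(Y)-\frac{1-\gamma}\gamma\ln\varepsilon_1^{\theta^*}.
\end{equation}
So $\bE\varepsilon_1^{\theta^*}=1$. Also $\bE_{\cQ^{\theta^*}}\exp(-G_1^{\alpha^*})=\bE e^{-\ell_1}\le1$, and the second identity in (\ref{star}) then gives $K(\theta^*)<\infty$. Hence $\theta^*\in\cA_2$.

For $\theta\in\cA_2$, Jensen's inequality gives $\bE_{\cQ^\theta}\ln\varepsilon_1^{\theta^*}\le K(\theta)$, and $Y$ has the same law under $\cQ^\theta$ as under $\bP$. Therefore $J(\alpha^*,\theta)\ge\bE v(Y)=J(\alpha^*,\theta^*)$. Since $\alpha^*=b+\theta^*$ is a best reply to $\theta^*$, the pair is a saddle point. Finally,
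\[
\bE[\chi(\ell_1-n)|Y]=\bE[\ell_1|Y]-n+\gamma^{-1}\big(e^{\gamma(n-v(Y))}-1\big)
\]
is minimal at $n=v(Y)$, which gives (\ref{costsignal}).
\end{proof}

For constant $Y$ we obtain $\Delta=\gamma\kappa^2/2$.

\subsection{The cheapest immunizing signal}

By (\ref{costsignal}), $\cH^Y$ is immunizing if and only if $\ell_1$ is a function of $Y$. Equivalently, almost every conditional law has the form $\bP^0(\,\cdot\,|F_y)$ with $F_y\in\cF_1$, and then $\ell_1=-\ln\bP^0(F_y)|_{y=Y}$. Since $\Lambda(\xi_1)$ is standard exponential under $\bP^0$, every event $F$ of positive probability satisfies
\begin{equation}\label{bathtub}
\bE^0[\Lambda(\xi_1)|F]\le1-\ln\bP^0(F),
\end{equation}
with equality exactly when $F=\{\xi_1>s\}$ a.s.\ for some $s\in[-\infty,\infty)$. Averaging over $y$ and using (\ref{neutral}), we get
\begin{equation}\label{defI0}
I(\cH^Y)\ge I_0(\kappa):=\bE\Lambda(\sN+\kappa)-1-\frac{\kappa^2}2 .
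\end{equation}

Now let $Y^*=\xi_1-\sE/\kappa$. The density of $(\xi_1,Y^*)$ is
\[
\varphi(x-\kappa)\,\kappa e^{-\kappa(x-y)}1_{\{x>y\}}=\kappa e^{\kappa y-\kappa^2/2}\,\varphi(x)1_{\{x>y\}} .
\]
So the conditional laws are $\bP^0(\,\cdot\,|\xi_1>y)$, and equality holds in (\ref{defI0}). Computing the mutual information directly gives $I_0(\kappa)=h(\kappa\sN-\sE)-1$. Adding independent noise does not decrease entropy, and the normal law maximizes entropy at a given variance. Hence
\begin{equation}\label{I0bounds}
\frac12\ln\frac{2\pi\kappa^2}e\le I_0(\kappa)\le\frac12\ln\frac{2\pi(\kappa^2+1)}e .
\end{equation}

Conversely, equality in (\ref{defI0}) forces $F_y=\{\xi_1>s(y)\}$ for almost all $y$. The law $\nu$ of $s(Y)$ then satisfies $\int1_{\{s<x\}}\bar\Phi(s)^{-1}\nu(\dd s)=e^{\kappa x-\kappa^2/2}$, which determines $\nu$. We have proved the following theorem.

\begin{theorem}\label{static}
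For $\kappa>0$, the least information of an immunizing signal is $I_0(\kappa)$. It is attained by $Y^*=\xi_1-\sE/\kappa$, whatever the values of $\varrho$ and $\eta$. For any minimizer $Y$, the conditional law of $\xi$ depends only on a statistic $s(Y)$, and $(\xi,s(Y))$ has the law of $(\xi,Y^*)$.
\end{theorem}

\begin{remark}
The signal $Y^*$ is a floor under $\xi_1$. Here $e^{\ell_t}=\bar\Phi((Y^*-\xi_t)/\sqrt{1-t})/\bar\Phi(Y^*)$, so the robust portfolio is
\[
\pi^*_t=\frac1{a\sigma\sqrt{1-t}}\,\lambda\Big(\frac{Y^*-\xi_t}{\sqrt{1-t}}\Big).
\]
A small insider thus replicates a digital option that she knows will pay.
\end{remark}

\subsection{Signals with a prescribed cost}

\begin{proposition}\label{upper}
For $\kappa>0$ and $D\ge0$ there is a signal $Y$ with $\Delta(\cH^Y)\le D$ and
\[
\frac12\ln\frac{2\pi\kappa^2}{e\,m(D)^2}\le I(\cH^Y)\le\frac12\ln\frac{2\pi(\kappa^2+m(D)^2)}{e\,m(D)^2}.
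\]
\end{proposition}

\begin{proof}
For $D=0$ take $Y^*$. For $D>0$ take $\beta$ from Lemma \ref{lemm}(ii), and put $Y=\ln Z-\sE_\beta$ with $\sE_\beta$ independent of $\cF_1$. If $p_Y$ is the density of $Y$, Bayes' formula gives
\[
\ell_1=\ln Z+y_\beta(\sE_\beta)-\sE_\beta-\ln\big(A(\beta)p_Y(Y)\big)
=y_\beta(\sE_\beta)+Y-\ln\big(A(\beta)p_Y(Y)\big).
\]
By (\ref{costsignal}), $\Delta(\cH^Y)\le\bE\chi(y_\beta(\sE_\beta))=D$. Further, $I(\cH^Y)=h(\kappa\sN-\sE_\beta)-1-\ln m(D)$, and $\operatorname{Var}\sE_\beta\le m(D)^2$ by Lemma \ref{mnr}. The bounds follow as in (\ref{I0bounds}).
\end{proof}

\section{The general filtration case: verification method}\label{general}

In a general flow there is no signal to condition on. The role of $n(Y)$ in (\ref{costsignal}) is taken by a martingale orthogonal to the noise. We obtain it by the usual martingale method of stochastic control.

\begin{proposition}\label{orth}
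For every information flow there is a c\`adl\`ag $\cH$-martingale $M$ on $[0,1]$ such that $[M,B]=0$ and $\bE\chi(\ell_1-M_1)\le\Delta(\cH)$.
\end{proposition}

\begin{proof}
Let $\Theta\subset\cA_2$ be the set of bounded predictable $\theta$ for which $\int_0^\cdot\theta\,\dd B$ is bounded. The densities $\varepsilon^\theta$ are then bounded. Put
\[
\Gamma_t(\theta)=\bE_{\cQ^\theta}\Big[\int_t^1f_s(\theta_s)\,\dd s\,\Big|\,\cH_t\Big],\qquad
U_t=\operatorname*{ess\,inf}_{\theta\in\Theta}\Gamma_t(\theta).
\]
The variable $\Gamma_t(\theta)$ depends only on the values of $\theta$ after $t$. If $\theta,\theta'\in\Theta$ and $F\in\cH_t$, then $\theta+1_F1_{(t,1]}(\theta'-\theta)\in\Theta$. So the family $\{\Gamma_t(\theta)\}$ is directed downwards, and there are $\theta^n\in\Theta$ with $\Gamma_t(0)\ge\Gamma_t(\theta^n)\downarrow U_t\ge0$, where $\Gamma_t(0)$ is integrable. For $t=0$, (\ref{reply}) gives $\bE U_0\ge V(\cH)$. Using $\theta$ up to $t$ and $\theta^n$ afterwards, and letting $n\to\infty$, shows that
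\begin{equation}\label{dpp}
U+\int_0^\cdot f_s(\theta_s)\,\dd s\quad\text{is a $\cQ^\theta$-submartingale for each }\theta\in\Theta .
\end{equation}
Replace $U$ on $[0,1)$ by its right limits along the rationals. This makes $U$ c\`adl\`ag, preserves (\ref{dpp}) and $U_1=0$, and does not decrease $U_0$.

For $\theta=0$ the process in (\ref{dpp}) is a nonnegative submartingale on $[0,1]$, so it is of class (D). It differs from $U+\ell$ by the square integrable martingale $\int b\,\dd B$. The Doob--Meyer and Kunita--Watanabe decompositions give
\[
U+\ell=M+\int_0^\cdot\zeta\,\dd B+R .
\]
Here $M$ is a local martingale with $M_0=U_0$ and $[M,B]=0$, the sum $M+\int\zeta\,\dd B$ is a martingale, and $R$ is predictable and nondecreasing with $R_0=0$. Moreover $\bE R_1=\bE\ell_1-\bE U_0\le\Delta(\cH)$.

Under $\cQ^\theta$ the process $M$ remains a local martingale. So the predictable finite variation part of (\ref{dpp}) is $R+\int(\zeta\theta+\theta^2/(2\gamma))\dd t$, and it is nondecreasing. Take $\theta=-\gamma\zeta1_{\{|\zeta|\le n\}}$, set to zero after $|\int\theta\,\dd B|$ first reaches $k$. Letting $k\to\infty$ and then $n\to\infty$ gives
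\[
R_1\ge\frac\gamma2\int_0^1\zeta_t^2\,\dd t .
\]
Thus $\int\zeta\,\dd B$ is square integrable and $M$ is a martingale. The variable $\ell_1-M_1=\int_0^1\zeta\,\dd B+R_1$ has mean at most $\Delta(\cH)$. The variable $e^{-\gamma(\ell_1-M_1)}\le\mathcal E(-\gamma\int\zeta\,\dd B)_1$ has mean at most $1$. The claim follows from the definition of $\chi$.
\end{proof}

We regard $u=M-\ell$ as the utility still promised to the insider. News that does not move the price adds martingale noise to $u$. Such noise cannot raise the expectation of a test function that is concave in $u$, and Lemma \ref{hazard}(ii) supplies such a function as long as $\xi$ stays above a level slightly below zero.

\begin{theorem}\label{lower}
Let $\kappa\ge2$. Every information flow satisfies
\[
I(\cH)+\ln m\big(\Delta(\cH)\big)\ge I_0(\kappa)-\frac{3\ln\kappa+2}{\kappa^2}.
\]
\end{theorem}

\begin{proof}
Fix $\beta>0$, and put $d=2\kappa^{-1}\ln\kappa$.

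\emph{Step 1: a shifted version of $\Lambda$.} Let $\epsilon=d/\lambda(\kappa+d)$, so that $0<\epsilon<d/(\kappa+d)$. Put
\[
\psi(x)=(1-\epsilon)\Lambda(x+d)+k_0,\qquad S(x)=\ln\psi'(x)-\ln\varphi(x)-\psi(x),
\]
where $k_0$ is chosen so that $S(\kappa)=0$. Since $\ln\lambda=\ln\varphi+\Lambda$, the function $S(x)$ equals $\epsilon\Lambda(x+d)-d\,x$ plus a constant. Hence $S'(\kappa)=0$ and $0<S''<\epsilon$, and so $0\le S(x)\le\epsilon(x-\kappa)^2/2$. The lower bound says that $\varphi/\psi'\le e^{-\psi}$, that is,
\begin{equation}\label{dens}
\text{the density of $\psi(\sN)$ at $w$ is at most $e^{-w}$.}
\end{equation}
Since $\lambda$ is increasing, $\ln\psi'-\ln\varphi\ge\ln(1-\epsilon)+\Lambda$. The upper bound on $S$ therefore gives
\begin{equation}\label{meanpsi}
\bE\psi(\xi_1)\ge\bE\Lambda(\xi_1)+\ln(1-\epsilon)-\frac\epsilon2
\ge1+\frac{\kappa^2}2+I_0(\kappa)-\frac{3d}{2\kappa}.
\end{equation}

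\emph{Step 2: the test function.} For $\varsigma>0$ let $\tilde C(w)=\bE C(w+\varsigma\sN)$. Then $\tilde C\ge C$, $\tilde C''>0$, and $\tilde C'$ is log-concave by Lemma \ref{prekopa}. The function $\tilde C$ and each of its derivatives are $O(e^{w/(1+\beta)})$ on $\bR$, and $\int e^{-w}\tilde C(w)\dd w=A(\beta)e^{\varsigma^2/2}$. With $s=\sqrt{1-t}$, define
\[
p(t,x)=\bE\psi(x+s\sN),\qquad L(t,x,k)=\bE\tilde C\big(\psi(x+s\sN)-k\big),
\]
\[
\Psi(t,x,u)=\min_{k\in\bR}\big\{k+e^uL(t,x,k)\big\}.
\]
As $\psi(x)-x^2/2$ is bounded above, $L$ is finite and smooth on $[0,1)\times\bR^2$, and $L_t+\frac12L_{xx}=0$. Also $L_{kk}>0$, and $L_k$ increases from $-\infty$ to $0$ in $k$. So the minimizer $k^*$ is the unique solution of $L_k=-e^{-u}$. It is increasing in $u$, and $k^*$ and $\Psi$ are smooth by the implicit function theorem. We need four properties of $\Psi$.

(a) \emph{For $x\ge-d$, $\Psi$ is concave in $u$.} The variable $g=\psi(x+s\sN)$ has the law of $k_0+(1-\epsilon)H_{x+d,s}(\sE)$. Thus $-\ln\bP(g>w)$ is zero for $w\le k_0$ and equals $H_{x+d,s}^{-1}((w-k_0)/(1-\epsilon))$ for $w>k_0$. By Lemma \ref{hazard}(ii) it is convex on $\bR$. By Lemma \ref{prekopa},
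\[
L(t,x,k)=\int_\bR\tilde C'(w)\,\bP(g>k+w)\,\dd w
\]
is log-concave in $k$, so $-L/L_k$ is nonincreasing in $k$. Hence $\Psi_u=e^uL(t,x,k^*)=(-L/L_k)(t,x,k^*)$ is nonincreasing in $u$.

(b) \emph{For every $b\in\bR$ we have $\mathcal L^b\Psi\le0$}, where
\[
\mathcal L^b=\partial_t+b\partial_x-\tfrac12b^2\partial_u+\tfrac12(\partial_x-b\partial_u)^2 .
\]
Fix a point and freeze $k$ at its minimizer. Then $\mathcal L^b(k+e^uL)=e^u(L_t+\frac12L_{xx})=0$. The function $k+e^uL-\Psi$ is nonnegative, and at the chosen point it vanishes together with its first derivatives. Its Hessian in $(x,u)$ is therefore nonnegative there, which proves (b).

(c) \emph{$\Psi(0,0,u)\le u+1+\ln A(\beta)+\varsigma^2/2$.} By (\ref{dens}), $L(0,0,k)\le A(\beta)e^{\varsigma^2/2-k}$. Now minimize over $k$.

(d) \emph{$\Psi(t,x,u)\ge p(t,x)-\bar c(-u)$, where $\bar c(y)=c(y\vee y_0)$.} For $y\ge-u$, Jensen's inequality and the definition of $C$ give
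\[
k+e^uL\ge k+e^{-y}C(p-k)\ge p-c(y).
\]
Take $y=(-u)\vee y_0$. Note that $\bar c$ is convex, nondecreasing and Lipschitz, and $\bar c\le c$.

\emph{Step 3: verification.} Take $M$ from Proposition \ref{orth}, and put
\[
u=M-\ell,\qquad \tau=\inf\{t:\xi_t=-d\}\wedge1 .
\]
We have $\dd\xi=\dd B+b\,\dd t$, $\dd u=\dd M-b\,\dd B-\frac12b^2\dd t$ and $[M,B]=0$. Fix $t_1<1$ and apply It\^o's formula to $\Psi(t,\xi_t,u_t)$ up to $\tau'=\tau\wedge t_1$. Apart from a local martingale, it produces the terms $\mathcal L^{b_t}\Psi\,\dd t$, $\frac12\Psi_{uu}\dd\langle M^c\rangle$ and
\[
\Psi(t,\xi_t,u_t)-\Psi(t,\xi_t,u_{t-})-\Psi_u(t,\xi_t,u_{t-})(u_t-u_{t-}).
\]
All three are nonpositive by (a) and (b), so the stopped process is a local supermartingale. Its initial value is integrable by (c) and (d). By (d) it is bounded below by a process of class (D), because $p\ge k_0$ and $u$ is of class (D). Fatou's lemma, (c) and (d) now give
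\[
\bE p(\tau',\xi_{\tau'})\le\bE\bar c(\ell_{\tau'}-M_{\tau'})+\bE M_0+1+\ln A(\beta)+\varsigma^2/2 .
\]
The process $\ell-M$ is a submartingale, and hence so is $\bar c(\ell-M)$. Consequently
\[
\bE\bar c(\ell_{\tau'}-M_{\tau'})\le\bE c(\ell_1-M_1)\le\bE\ell_1-\bE M_0+\beta\Delta(\cH).
\]
The function $p$ is continuous on $[0,1]\times\bR$ and grows at most quadratically. Letting $t_1\uparrow1$ and $\varsigma\downarrow0$, we obtain
\begin{equation}\label{verif}
\bE p(\tau,\xi_\tau)\le1+\frac{\kappa^2}2+I(\cH)+\ln A(\beta)+\beta\Delta(\cH).
\end{equation}

\emph{Step 4: the error from stopping.} The left side of (\ref{verif}) involves only $\xi$, which in its own filtration is a Brownian motion with drift $\kappa$. Thus $\bP(\tau<1)\le e^{-2\kappa d}=\kappa^{-4}$. By the strong Markov property and Lemma \ref{hazard}(i),
\[
\bE\psi(\xi_1)-\bE p(\tau,\xi_\tau)
\le\kappa^{-4}\sup_{0<s\le1}\bE\big[\Lambda(\kappa+s\sN)-\Lambda(s\sN)\big]
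\le\kappa^{-4}\Big(\frac{\kappa^2}2+2\kappa\Big)\le\frac2{\kappa^2}.
\]
Combine this with (\ref{meanpsi}) and (\ref{verif}), note that $3d/(2\kappa)=3\kappa^{-2}\ln\kappa$, and take the infimum over $\beta$.
\end{proof}

Theorem \ref{lower}, Proposition \ref{upper}, (\ref{I0bounds}) and Lemma \ref{lemm}(iii) together give our main result.

\begin{theorem}\label{main}
For $\kappa\ge2$ and $D\ge0$,
\[
-\frac{3\ln\kappa+2}{\kappa^2}\le\cI_\kappa(D)-\ln\frac\kappa{m(D)}-\frac12\ln\frac{2\pi}e
\le\frac12\ln\Big(1+\frac{m(D)^2}{\kappa^2}\Big).
\]
In particular, the middle expression is $O((\ln\kappa+D^2)/\kappa^2)$, with a constant depending only on $\gamma$.
\end{theorem}

\section{The two-step case: perturbation method}\label{two}

Theorem \ref{lower} would be false without an error term. The following construction releases a second piece of information after the market has fallen, where the concavity used above fails.

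\begin{theorem}\label{twostep}
For every $\kappa>0$ there is an immunizing information flow $\cH$, generated by $W$, a signal at time $0$ and one bit at time $1/2$, with $I(\cH)<I_0(\kappa)$. Hence, for $\kappa\ge2$,
\[
0<I_0(\kappa)-\cI_\kappa(0)\le\frac{3\ln\kappa+2}{\kappa^2}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: a component that beats (\ref{bathtub}).} Let $s=1/\sqrt2$ and $g=\Lambda(\xi_1)-1$, and take $u_0$ from Lemma \ref{hazard}(iii). Choose $y_1$ so large that $u(x):=\Lambda((y_1-x)/s)>u_0+1$ on $[-2,-1]$. Extend $\bP^0$ by an independent fair sign $\sS$, and put
\[
\delta=\sS\,1_{\{-2\le\xi_{1/2}\le-1\}},\qquad
\hat\rho=e^{\Lambda(y_1)+\delta}\,1\Big\{\Lambda\Big(\frac{\xi_1-\xi_{1/2}}s\Big)>u(\xi_{1/2})+\delta\Big\}.
\]
Then
\begin{equation}\label{half}
\bE^0[\hat\rho\,|\,\cF_{1/2},\sS]=e^{\Lambda(y_1)-u(\xi_{1/2})}=\frac{\bP^0(\xi_1>y_1|\cF_{1/2})}{\bP^0(\xi_1>y_1)} .
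\end{equation}
So $\hat\bP=\hat\rho\,\bP^0$ is a probability measure. It agrees with $\bP^0(\,\cdot\,|\xi_1>y_1)$ on $\cF_{1/2}$, and under it $\sS$ is a fair sign independent of $\cF_{1/2}$. In particular $\hat\bE\ln\hat\rho=\Lambda(y_1)$.

Under $\hat\bP$, given $\sS$ and $\xi_{1/2}=x$, the variable $\Lambda(\xi_1)$ has the law of $H_{x,s}(u(x)+\delta+\sE)$. The same holds under $\bP^0(\,\cdot\,|\xi_1>y_1)$ with $0$ in place of $\delta$. Strict convexity gives
\begin{equation}\label{gain}
\hat\bE g>\bE^0[g\,|\,\xi_1>y_1]=\Lambda(y_1).
\end{equation}

\emph{Step 2: the flow.} The variable $\bar\rho=\bE^0[\hat\rho|\cF_1]$ takes finitely many values and vanishes when $\xi_1$ is below some constant. So for small $\epsilon>0$ the variable $Z_\epsilon=Z-\epsilon\bar\rho$ is positive, and its law has no atoms. Put $w_\epsilon(z)=\bP^0(Z_\epsilon>z)$. Give $(\xi,\sS,Y)$ the law
\[
\epsilon\,\hat\bP\otimes\text{(unit mass at $0$)}\ +\ 1_{\{0<z<Z_\epsilon\}}\,\bP^0\otimes\dd z .
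\]
The marginal law of $\xi$ has density $\epsilon\bar\rho+Z_\epsilon=Z$, so the triple can be realized on $(\Omega,\cF,\bP)$. The variable $\ell_1$ associated with $(Y,\sS)$ by Lemma \ref{follmer} is
\[
\ell_1=\Lambda(y_1)+\delta\ \text{ on }\{Y=0\},\qquad \ell_1=-\ln w_\epsilon(Y)\ \text{ on }\{Y>0\}.
\]
Its mean is finite by Step 3.

Let $\cH_t=\cH^Y_t$ for $t<1/2$ and $\cH_t=\cH_t^{(Y,\sS)}$ for $t\ge1/2$. By (\ref{half}), $\ell$ does not depend on $\sS$ up to time $1/2$. Hence $\ell$, $\int b\,\dd t=\langle\ell,\xi\rangle$ and $B$ are $\cH$-adapted, and $\cH$ is an information flow with the same $\ell$.

For $\theta\in\cA_2$, the variable $\varepsilon^\theta_{1/2}$ is measurable with respect to $\cF_{1/2}\vee\sigma(Y)$, by continuity. The sign $\sS$ is independent of this $\sigma$-field. So $\bE_{\cQ^\theta}[\delta1_{\{Y=0\}}]=0$, and $\bE_{\cQ^\theta}\ell_1=\bE\ell_1$. Thus $(b,0)$ is a saddle point and $\cH$ is immunizing.

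\emph{Step 3: its information.} Put $g_\epsilon=-\ln w_\epsilon(Z_\epsilon)-1$. Under $\bP^0$, both $g_\epsilon$ and $g$ have the law of $\sE-1$, and $\bE^0[g_\epsilon1_{\{Z_\epsilon>z\}}]=-w_\epsilon(z)\ln w_\epsilon(z)$. Since $g$ is an increasing function of $Z$, the rearrangement inequality gives $\bE^0[Zg_\epsilon]\le\bE^0[Zg]=\kappa^2/2+I_0(\kappa)$. Therefore
\[
\bE\ell_1=\epsilon\Lambda(y_1)-\int_0^\infty w_\epsilon\ln w_\epsilon\,\dd z
=\epsilon\Lambda(y_1)+\bE^0[Z_\epsilon g_\epsilon]
\le\frac{\kappa^2}2+I_0(\kappa)-\epsilon\big(\bE^0[\bar\rho g_\epsilon]-\Lambda(y_1)\big).
\]
As $\epsilon\downarrow0$, $Z_\epsilon\to Z$ uniformly. So $g_\epsilon\to g$ a.s., and also in $L^1(\bP^0)$ because the laws coincide. Hence $\bE^0[\bar\rho g_\epsilon]\to\hat\bE g$. By (\ref{gain}) and (\ref{neutral}), $I(\cH)<I_0(\kappa)$ for small $\epsilon$. The upper bound in the statement is Theorem \ref{lower} with $m(0)=1$.
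\end{proof}

\section{The critical information}\label{critical}

An uninformed investor with the same price impact who trusts the model has value $\kappa^2/2$. By (\ref{neutral}), the robust insider does at least as well exactly when $\Delta(\cH)\le I(\cH)$. Let $I_c(\kappa)$ be the infimum of $I(\cH)$ over these flows.

\begin{corollary}\label{crit}
As $\kappa\to\infty$,
\[
I_c(\kappa)=\ln\kappa-\ln\ln\kappa+\frac12\ln\frac{2\pi}e+o(1).
\]
\end{corollary}

\begin{proof}
For large $\kappa$, let $i_\kappa$ solve $i+\ln m(i)=\ln\kappa+\frac12\ln(2\pi/e)$. By Lemma \ref{lemm}(iii), $i_\kappa$ has the stated expansion. If $\Delta(\cH)\le I(\cH)\le i_\kappa$, then $m(\Delta(\cH))\le m(i_\kappa)$, and Theorem \ref{lower} with (\ref{I0bounds}) gives $I(\cH)\ge i_\kappa-o(1)$. Conversely, the signal of Proposition \ref{upper} with $D=i_\kappa$ satisfies $\Delta\le i_\kappa\le I\le i_\kappa+o(1)$.
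\end{proof}

Even a fixed amount of information lowers the order of the cost from $\kappa^2$ to $\kappa$.

\begin{corollary}
Fix $i>0$. For large $\kappa$, the quantity $\kappa^{-1}\inf\{\Delta(\cH):I(\cH)\le i\}$ lies between two positive constants.
\end{corollary}

\begin{proof}
Theorem \ref{lower} and $m(D)\sim D$ give the lower bound $\sqrt{2\pi/e}\,e^{-i}-o(1)$. By (\ref{defI0}), $I_0(0+)=0$, so there is $\kappa_0>0$ with $I_0(\kappa_0)\le i$. Put $n=\kappa/\kappa_0\ge1$ and $Y=\ln Z-n\sE$. Then $I(\cH^Y)=h(\kappa\sN-n\sE)-h(n\sE)=I_0(\kappa_0)$. By Bayes' formula, $\ell_1-(n-1)\sE$ is a function of $Y$. Since $\chi(y)\le y$ for $y\ge0$, (\ref{costsignal}) gives $\Delta(\cH^Y)\le n-1$.
\end{proof}

\subsection{A particular case}

Consider the signal $Y=W_{T_0}$ of \cite{YC}, and put $\nu=1-1/T_0$ and $\nu_\gamma=1-\gamma+\gamma\nu$. Given $Y$, the variable $\xi_1$ is normal with mean $\kappa+Y/T_0$ and variance $\nu$, and the law of the bridge of $\xi$ is unchanged. So $I(\cH^Y)=-\frac12\ln\nu$, and this signal is never immunizing. Proposition \ref{saddle} and a Gaussian integral give, for small and large insiders,
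\[
V(\cH^Y)=\frac{(1-\gamma)(\kappa^2+1-\nu)}{2\nu_\gamma}+\frac{\ln\nu_\gamma}{2\gamma}-\frac12\ln\nu .
\]
For $\gamma=1/2$ this agrees with the value in \cite[Section 6.1]{YC}.

It follows that $\Delta(\cH^Y)=\gamma\nu\kappa^2/(2\nu_\gamma)+O(1)$, uniformly in $\nu$. As $\kappa\to\infty$, the largest $\nu$ with $\Delta\le I$ tends to zero and satisfies $\gamma\nu\kappa^2/(1-\gamma)\sim\ln(1/\nu)\sim2\ln\kappa$. The information at the critical time is therefore
\[
\ln\kappa-\frac12\ln\ln\kappa+\frac12\ln\frac\gamma{2(1-\gamma)}+o(1).
\]
By Corollary \ref{crit}, it exceeds $I_c(\kappa)$ by $\frac12\ln\ln\kappa+O(1)$.

\section{Numerical analysis}\label{numerics}

The table evaluates (\ref{I0bounds}) and Theorem \ref{lower}, rounded outwards, with information in nats. The second column is for a small investor with $\eta=1$. The last two columns hold for all admissible $\varrho$ and $\eta$.

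\begin{center}
\begin{tabular}{cccc}
\hline
$\kappa$ & cost without information & $I_0(\kappa)$ & lower bound on $\cI_\kappa(0)$\\
\hline
$3$ & $2.25$ & $[1.517,\,1.571]$ & $0.929$\\
$10$ & $25$ & $[2.721,\,2.727]$ & $2.632$\\
$30$ & $225$ & $[3.820,\,3.821]$ & $3.806$\\
\hline
\end{tabular}
\end{center}

At $\kappa=10$, the signal $Y^*$ is worth about $2.7$ to a small investor who trusts the model and about $27.7$ to one who does not. These are long horizons: with $\mu_0-r=0.15$ and $\sigma=0.35$, the first row corresponds to $T=49$.

\section{Conclusion}\label{conclusion}

For constant coefficients, we have determined the least information that holds the cost of model uncertainty at or below $D$, over all filtrations and with the sharp additive constant, as $\kappa\to\infty$ with $D=o(\kappa)$. A single noisy observation of the terminal return is asymptotically optimal. At zero cost, however, a single signal is never exactly optimal.

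We have not determined $\cI_\kappa(D)$ exactly at fixed $\kappa$, or its limit when $D$ is proportional to $\kappa$. Random coefficients would require a substitute for Lemma \ref{hazard}.

\begin{appendices}

\section{Some known results}\label{known}

The first lemma is F\"ollmer's description of the laws with finite entropy relative to Wiener measure \cite{Follmer}, applied to each conditional law. See also \cite{AIS,ADI}.

\begin{lemma}\label{follmer}
Let $Y$ take values in a Polish space. Then $\cH^Y$ is an information flow if and only if the mutual information of $Y$ and $(W_t)_{t\le1}$ is finite. This holds if and only if $\bP(\,\cdot\,|Y=y)=\rho^y\bP^0$ on $\cF_1$ for almost all $y$, with $\bE\ln\rho^Y<\infty$. In that case
\[
e^{\ell_t}=\bE^0[\rho^y|\cF_t]\big|_{y=Y},
\]
and $I(\cH^Y)$ equals the mutual information.
\end{lemma}

\begin{lemma}\label{prekopa}
\textnormal{(Pr\'ekopa \cite{Prekopa})} If $F:\bR^2\to[0,\infty)$ is log-concave and $\int F(k,w)\,\dd w$ is finite for all $k$, then this integral is log-concave in $k$.
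\end{lemma}

\begin{lemma}\label{mnr}
\textnormal{(Theorem 1.1, \cite{MNR})} A real random variable $X$ with a log-concave density satisfies $h(X)\ge1+\frac12\ln\operatorname{Var}X$.
\end{lemma}

\section{Proofs of the results of Section \ref{tools}}\label{proofs}

\begin{proof}[Proof of Lemma \ref{hazard}]
Put $\omega(z)=\lambda(z)-z=\bE[\sN-z|\sN>z]>0$. Then $\lambda'=\lambda\omega>0$ and $1-\lambda'(z)=\operatorname{Var}(\sN|\sN>z)>0$. Together with $\lambda(0)<1$, this proves (i). It also shows that $\omega$ is decreasing.

For $z>0$, the number $z\omega(z)$ is the mean of the density proportional to $\exp(-w-w^2/(2z^2))$ on $w>0$. These densities increase with $z$ in the likelihood ratio order, so $z\omega(z)$ is increasing. Expanding the exponential gives $z\omega(z)=1+O(z^{-2})$ as $z\to\infty$.

With $z=\Lambda^{-1}(u)$ we have $H_{x,s}'(u)=s\lambda(x+sz)/\lambda(z)$. The logarithmic derivative of this expression in $z$ is
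\begin{equation}\label{logder}
s\,\omega(x+sz)-\omega(z).
\end{equation}
If $x\ge0$, it is at most $s\omega(sz)-\omega(z)$. This is nonpositive for $z\le0$ because $\omega$ decreases, and for $z>0$ because $z\omega(z)$ increases. This proves (ii). As $z\to\infty$, (\ref{logder}) equals $-x/(sz^2)+O(z^{-3})$, uniformly in $x\in[-2,-1]$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm}]
(i) $C$ is a supremum of affine functions, hence convex. Since $\gamma<1$, $e^y(x-c(y))\to0$ as $y\to-\infty$. So $C(x)=0$ for $x\le x_0=\min c$. For $x>x_0$, any $y<y_0$ does worse than $y_0$, and the derivative in $y$ is $e^y(x-c-c')$. So the maximizer is $y=y_\beta(x)$, and there
\begin{equation}\label{Cform}
C(x)=e^yc'(y),\qquad C'(x)=e^y,\qquad x-y=\beta\chi(y)+c'(y)=1+\beta q(y).
\end{equation}
The function
\[
q(y)=y+\frac{1-\gamma}\gamma(e^{-\gamma y}-1)
\]
is convex. Hence $c+c'=y+1+\beta q$ is convex, $y_\beta$ is concave, and $y_\beta(x)=x/(1+\beta)+O(1)$. This gives the stated properties of $C$ and $C'$. Two integrations by parts yield
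\[
A(\beta)=\int_{x_0}^\infty e^{-x}C'(x)\,\dd x=e^{y_0-x_0}+\int_{y_0}^\infty e^{y-c(y)-c'(y)}\,\dd y,
\]
which is (\ref{formulaA}).

(ii) The first equality in the last display shows that $e^{-x}C'(x)/A(\beta)$ is a probability density. It is log-concave by (i). Put $y=y_\beta(\sE_\beta)$ and $D_\beta=\bE\chi(y)\in(0,\infty)$. By (\ref{Cform}), $\bE c'(y)=1$, and
\begin{equation}\label{ent}
h(\sE_\beta)=\ln A(\beta)+\bE[\sE_\beta-y]=1+\ln A(\beta)+\beta D_\beta .
\end{equation}
Let $C_1$ be the function $C$ for another parameter $\beta_1$. For $x>x_0$ and $k\in\bR$, testing the supremum at $y_\beta(x)$ gives
\[
C_1(x+k)\ge e^{y_\beta(x)}\big[k+c'(y_\beta(x))+(\beta-\beta_1)\chi(y_\beta(x))\big].
\]
Integrate against $e^{-x}$ and use $C_1\ge0$. This gives $e^kA(\beta_1)\ge A(\beta)[k+1+(\beta-\beta_1)D_\beta]$. With $k=(\beta_1-\beta)D_\beta$ we obtain
\begin{equation}\label{subgrad}
A(\beta_1)e^{\beta_1D_\beta}\ge A(\beta)e^{\beta D_\beta}.
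\end{equation}
So $m(D_\beta)=A(\beta)e^{\beta D_\beta}$, and (\ref{ent}) becomes $h(\sE_\beta)=1+\ln m(D_\beta)$.

It remains to show that $D_\beta$ takes every positive value. By (\ref{formulaA}), $\ln A$ is smooth. By (\ref{subgrad}), it is convex with derivative $-D_\beta$. We compute its limits from (\ref{formulaA}), using $\beta q(y_0)=\beta y_0+(1-\gamma)/\gamma$. As $\beta\to\infty$, we have $\beta q(y_0)\to-1$. Since $q(y)\ge\gamma y$, the integral in (\ref{formulaA}) is at most $e/(\beta\gamma)$. Hence $A(\beta)\to1$. As $\beta\to0$, we have $\beta y_0\to0$. The substitution $z=\beta y$ and dominated convergence give $e\beta A(\beta)\to1$. Thus $\ln A$ has a finite limit at infinity and is unbounded at zero. So the continuous function $D_\beta$ maps $(0,\infty)$ onto $(0,\infty)$.

(iii) Since $A$ decreases to $1$, we have $m(0)=1$. The function $\ln m$ is a finite infimum of increasing affine functions, so it is nondecreasing and continuous on $[0,\infty)$. The choice $\beta=1/D$ gives $m(D)\le(1+o(1))D$. For $\epsilon\in(0,1)$, choose $\beta_0$ such that $e\beta A(\beta)\ge1-\epsilon$ on $(0,\beta_0]$. There $A(\beta)e^{\beta D}\ge(1-\epsilon)D$, because $e^{\beta D-1}\ge\beta D$. For $\beta>\beta_0$ we have $A(\beta)e^{\beta D}\ge e^{\beta_0D}$. Hence $m(D)/D\to1$.
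\end{proof}

\end{appendices}

\end{document}
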